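# Structural Projectivity and Population Size: Which Markov Logic Networks Can Be Repaired?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The marginal of a Markov logic network (MLN) on a smaller domain usually cannot be reproduced by changing its weights. Sometimes it can once a few formulas are added. This paper determines exactly when such a repair exists, for quantifier-free MLNs with any number of variables and relations of any arity. An MLN can be made structurally projective by adding finitely many statistics of any kind if and only if each of its distributions is a block model. In that case quantifier-free formulas suffice, and the weights obey an explicit rescaling law. The condition is decidable. For MLNs whose formulas are conjunctions of atoms, it holds exactly when the ground network on three elements contains no inversion, a pattern akin to one known from probabilistic databases.

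## 1 Introduction

A model for independent data can be moved between a sample and its population without change. An MLN usually cannot: its distribution for 100 entities is not the marginal of its distribution for 10,000. The common remedy is to let the weights depend on the domain size. Jaeger and Schulte (2018) call a parametric family *structurally projective* if this remedy can be made exact. They show that it cannot for the MLN with the single formula $a(X)\wedge \mathit{edge}(X,Y)$. That counterexample disappears, however, when the formula $a(X)$ is added (Example 1).

This suggests asking which MLNs can be *repaired*, that is, made structurally projective by adding finitely many formulas. The answer matters in three ways. (1) Modeling: without a repair, no scheme for rescaling weights is exact, whatever formulas it adds. (2) Inference: with a repair, a query can be answered by grounding over only the entities it mentions. (3) Learning: a repaired family describes a sampled sub-network correctly even when the population size is unknown.

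After fixing notation (Section 2), we state a complete characterization of the repairable quantifier-free MLNs (Section 3). We construct the repairs (Section 4) and show that no other MLN has one (Section 5). We then derive a syntactic dichotomy (Section 6) and the consequences for inference and learning (Section 7).

**Related Work.** Structural projectivity corresponds to the weak consistency of Lauritzen, Rinaldo, and Sadeghi (2018). The closest results concern ordinary projectivity, where the statistics and the weights are both fixed. Shalizi and Rinaldo (2013) characterize it for exponential families, Jaeger and Schulte (2018) give a projective MLN fragment, and Malhotra and Serafini (2022) characterize the projective two-variable MLNs and introduce relational block models. Weitkämper (2022) studies their higher-arity counterparts through a strong independence property. Jaeger and Schulte (2020) represent all projective models by exchangeable arrays. Rescaling schemes have been proposed by Jain, Barthels, and Beetz (2010) and Mittal et al. (2019), and their limitations are discussed by Weitkämper (2021) and Koponen (2025). These works do not determine when an enlarged MLN admits exact rescaling.

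## 2 Background

Fix a finite signature with arities between $1$ and $r$. Let $\Omega^{(n)}$ be the set of possible worlds over $[n]=\{0,\dots,n-1\}$. For $A\subseteq[n]$, let $\omega{\downarrow}A$ be the induced sub-structure, relabeled in increasing order. A function of worlds is *invariant* if it agrees on isomorphic worlds. We write $E$ for expectation under the uniform distribution and $\|\cdot\|$ for the maximum norm.

The *support* of a ground atom is the set of elements it mentions, and its *level* is the size of its support. The *block* of $A$ is the truth assignment to the atoms with support exactly $A$. Let $\Sigma_j$ be the set of possible blocks of a $j$-set. For $j>r$ it has one element.

### 2.1 Markov Logic Networks

An MLN $\Phi$ is a list of quantifier-free formulas $\phi_1,\dots,\phi_d$. They may use equality but no constants. If $N_i(\omega)$ counts the true groundings of $\phi_i$, then $\Phi$ defines the parametric family
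$$Q^{(n)}_w(\omega)\propto\exp\sum_i w_iN_i(\omega),\qquad w\in\mathbb R^d,\ n\ge1 .$$
Let $k\ge r$ bound the number of variables in a formula. The *ground network* over $[n]$ joins two atoms if they occur in a common grounding.

### 2.2 Potentials

Encode truth values by $\pm1$. Every function on $\Omega^{(n)}$ is then a unique multilinear polynomial in the atoms. Let $V_j$ be the space of invariant functions on $\Omega^{(j)}$ in which every monomial mentions all $j$ elements, with $V_0=\mathbb R$.

A *potential of width $K$* is an element $f=(f_0,\dots,f_K)$ of $\mathcal A_K=V_0\oplus\dots\oplus V_K$. It defines
$$f^{(n)}(\omega)=\sum_{A\subseteq[n],\,|A|\le K}f_{|A|}(\omega{\downarrow}A),\qquad Q_f^{(n)}\propto\exp f^{(n)} .$$
We also say that the function $f^{(n)}$ has width $K$. Every invariant $h$ on $\Omega^{(s)}$ comes from a unique potential $(h_0,\dots,h_s)$, whose entries are the *components* of $h$. For all $n\ge m\ge 1$,
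$$\sum_{C\subseteq[n],\,|C|=s}h(\omega{\downarrow}C)=\sum_{j\le s}\binom{n-j}{s-j}h_j^{(n)}(\omega),\tag{1}$$
$$E\big[f^{(n)}\mid\omega{\downarrow}[m]\big]=f^{(m)}.\tag{2}$$
Binomial coefficients are always read as polynomials in the upper argument.

A sequence of functions $H_n$ is *polynomial* if $H_n=f(n)^{(n)}$ for a polynomial $f(\nu)$ with coefficients in some $\mathcal A_K$. Products of polynomial sequences are polynomial: group pairs of subsets by their union and apply (1). Grouping groundings by the elements they use shows in the same way that $N_i=f^i(n)^{(n)}$. Here $f^i(\nu)$ has degree at most $k$ and rational-valued coefficients in $\mathcal A_k$.

**Lemma 1.** *For each $K$ there is $c>0$ such that for all $f\in\mathcal A_K$ and $n\ge K$,*
$$c\sum_j n^j\|f_j\|\le\|f^{(n)}\|\le\sum_jn^j\|f_j\| .$$

*Proof.* The upper bound and the case $K=0$ are clear. Given $\sigma\in\Omega^{(K)}$, take $K$ disjoint intervals of length $s=\lfloor n/K\rfloor$. Choose $\omega$ so that every set with one element from each interval induces $\sigma$. Inclusion-exclusion over unions of the intervals writes $s^Kf_K(\sigma)$ as a signed sum of $2^K$ conditional expectations of $f^{(n)}$. Hence $n^K\|f_K\|=O(\|f^{(n)}\|)$. Subtract $f_K^{(n)}$ and use induction. ∎

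## 3 Structural Projectivity

A sequence of exchangeable distributions $Q^{(n)}$ is *projective* if the marginal $Q^{(n)}{\downarrow}[m]$ equals $Q^{(m)}$ for all $m<n$. A parametric family of exchangeable distributions is *structurally projective* if for all $\theta$ and $m<n$ there is $\theta'$ with $Q_\theta^{(n)}{\downarrow}[m]=Q_{\theta'}^{(m)}$.

**Definition 1.** $\Phi$ is *repairable* if there are finitely many invariant functions $T_1,\dots,T_p:\bigcup_n\Omega^{(n)}\to\mathbb R$ such that the family
$$Q^{(n)}_{w,v}\propto\exp\Big(\sum_iw_iN_i+\sum_iv_iT_i\Big),\qquad (w,v)\in\mathbb R^{d+p},$$
is structurally projective.

The $T_i$ may count formulas of any logic over the given signature, and may depend on $n$ in any way.

**Example 1.** Give $a(X)\wedge\mathit{edge}(X,Y)$ weight $w$, and add $a(X)$ with weight $v$. Summing out an atom $\mathit{edge}(i,j)$ contributes the factor $1+e^w$ if $a(i)$ holds, and $2$ otherwise. So the marginal on $[m]$ belongs to the same family, with
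$$w'=w,\qquad v'=v+(n-m)\log\frac{1+e^w}{2}.$$

**Definition 2.** A *kernel* of level $j$ is a positive invariant function $\kappa_j$ on $\Omega^{(j)}$ that sums to one over the block of $[j]$, for every assignment to the atoms of lower level. A distribution on $\Omega^{(n)}$ is a *block model* if it has the form
$$Q(\omega)=\prod_{\emptyset\ne A\subseteq[n]}\kappa_{|A|}(\omega{\downarrow}A).$$

A block model samples the block of each set given the blocks of its proper subsets. Its marginal on $[m]$ is the block model with the same kernels.

**Theorem 1.** *For an MLN $\Phi$ the following are equivalent, and it is decidable whether they hold.*

- *(a) $\Phi$ is repairable.*
- *(b) Adding finitely many quantifier-free formulas makes $\Phi$ structurally projective.*
- *(c) Every $Q_w^{(n)}$ is a block model, with kernels that may depend on $w$ and $n$.*

The proof occupies the next two sections.

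## 4 Constructing Repairs

### 4.1 A Test

We sum out atoms level by level. For $\eta\in V_l$ put
$$g^l(\eta)=\log E[\exp\eta\mid\text{atoms of level}<l].$$
This is an invariant function on $\Omega^{(l)}$, with components $g^l_j(\eta)\in V_j$. Call $\eta$ *balanced* if $g^l_l(\eta)=0$. Every element of $V_1$ is balanced, and for $l>r$ only $0$ is.

Given $f\in\mathcal A_k$ and $n$, define $\eta_k,\dots,\eta_1$ successively by
$$\eta_j=f_j+\sum_{l=j+1}^k\binom{n-j}{l-j}\,g^l_j(\eta_l).\tag{3}$$

**Lemma 2.** *If all $\eta_l$ are balanced, then $Q_f^{(n)}$ is the block model with kernels $\kappa_l=\exp(\eta_l-g^l(\eta_l))/|\Sigma_l|$. Conversely, if $n\ge k$ and $Q_f^{(n)}$ is a block model, then all $\eta_l$ are balanced.*

*Proof.* The $\kappa_l$ are kernels. By (1) and (3),
$$Q_f^{(n)}(\omega)\propto\prod_A\kappa_{|A|}(\omega{\downarrow}A)\cdot\exp\sum_l g^l_l(\eta_l)^{(n)}(\omega).$$
This gives the first claim.

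For the converse, suppose $l$ is the largest index with $\eta_l$ unbalanced. The exponential factor then involves only atoms of level below $l$. Summing out all other atoms removes the kernels of level at least $l$. The logarithm of the remaining distribution has the nonzero $V_l$-component $g^l_l(\eta_l)$. In a block model this logarithm has width $l-1$, a contradiction. ∎

**Definition 3.** For $j=k,\dots,1$, let $W_j\subseteq V_j$ be spanned by the coefficients of the polynomials $f^i_j(\nu)$ and by all $g^l_j(\eta)$ with $l>j$ and $\eta\in W_l$. The MLN *passes the test* if every element of every $W_j$ is balanced.

**Proposition 1.** *The test is decidable. If $\Phi$ passes it, then (b) and (c) hold, and the added formulas can be computed.*

*Proof.* Suppose we have an integer-valued basis $\eta^1,\dots,\eta^s$ of $W_l$. Write $\eta=\sum_i t_i\eta^i$ and $z_i=e^{t_i}$. For each $\sigma\in\Omega^{(l)}$, the function $\exp g^l(\eta)(\sigma)$ is a rational Laurent polynomial in $z$. It is positive on the positive orthant and equals $1$ at $z=\mathbf 1$.

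Factor these polynomials as $\prod_aP_a(z)^{\gamma_a(\sigma)}$, where the $P_a$ are distinct irreducible polynomials over $\mathbb Q$ with $P_a(\mathbf 1)=1$ and the exponents are integers. Then
$$g^l(\eta)=\sum_a\gamma_a\log P_a(z).$$
The $\log P_a$ are linearly independent over $\mathbb R$, because their differentials have poles on different hypersurfaces. So the span of $g^l_j(W_l)$ is the span of the $V_j$-components of the $\gamma_a$. This decides whether all of $W_l$ is balanced, and it yields rational bases for the lower spaces in turn.

Now let $\Phi$ pass the test. Enlarge $W_1$ to $V_1$, and add all conjunctions that specify a block of one element. For $j\ge2$ and each member $\eta$ of an integer-valued basis of $W_j$, choose integers $C,t$ with $0\le\eta+C\le2^t$. Add a formula in $X_1,\dots,X_j,Z_1,\dots,Z_t$ which says:

- the $X_i$ are distinct;
- $(Z_1,\dots,Z_t)$ is among the first $\eta(\sigma)+C$ tuples of $\{X_1,X_2\}^t$, where $\sigma$ is the world induced on $(X_1,\dots,X_j)$.

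Its count is $j!\,\eta^{(n)}$ plus a constant. The distributions of the enlarged MLN are therefore exactly the $Q_f^{(n)}$ with $f\in\bigoplus_jW_j$.

For such $f$, (3) gives $\eta_j\in W_j$, so $Q_f^{(n)}$ is a block model by Lemma 2. This proves (c). For any $m$, put
$$f'_j=\eta_j-\sum_{l>j}\binom{m-j}{l-j}\,g^l_j(\eta_l)\ \in W_j.\tag{4}$$
Applying (3) to $f'$ and $m$ returns the same $\eta_j$, hence the same kernels. So $Q_f^{(n)}{\downarrow}[m]=Q_{f'}^{(m)}$ for $m<n$, which proves (b). ∎

### 4.2 Completeness of the Test

The test concerns the whole spaces $W_j$, whose dimensions can exceed the number of weights. Lemma 2 concerns only the points that the weights actually produce. We close this gap with two published results.

- *Ax (1971).* If analytic functions $y_1,\dots,y_t$ on a connected domain are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(y,e^y)$ has transcendence degree at least $t$ plus the rank of the Jacobian of $y$.
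- *Wilkie (1996).* Every subset of $\mathbb R$ definable from real constants, $+,\cdot,<$ and $\exp$ is a finite union of points and intervals.

**Proposition 2.** *Suppose that for infinitely many $n$, all $Q_w^{(n)}$ are block models. Then $\Phi$ passes the test.*

*Proof.* Apply (3) to $\sum_iw_if^i(\nu)$, with a real variable $\nu$ in place of $n$. This defines analytic maps $\eta_j(w,\nu)$ on $\mathbb R^{d+1}$. For fixed $w$, Lemma 2 shows that $g^j_j(\eta_j(w,\nu))$ vanishes for infinitely many $\nu$. By Wilkie's theorem it vanishes on an interval, so
$$g^j_j(\eta_j(w,\nu))\equiv0.\tag{5}$$

*Independent coordinates.* Call a function on $\mathbb R^M$ *log-algebraic* if it has the form $\log P(e^{\zeta_1},\dots,e^{\zeta_M})$, with $P$ positive, analytic and algebraic on the positive orthant. This class contains the coordinate functions. It is closed under rational linear combinations and under taking the logarithm of an average of exponentials. So $g^l_j$ preserves maps with log-algebraic coordinates. Call a log-algebraic function *flat* if it and its first derivatives vanish at $0$.

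We build a list $b_1,\dots,b_s$ of functions of $(w,\nu)$. Let $\zeta(w,\nu)\in\mathbb R^M$ be the vector of all $\nu^cw_i$ with $0\le c\le k$ and all $\nu^cb_q$ with $1\le c\le k$. We maintain two properties.

1. Each $b_q$ equals $B_q(\zeta(w,\nu))$, for a flat function $B_q$ of the coordinates present before $b_q$ was added.
2. The functions $\nu,\ w_1,\dots,w_d,\ b_1,\dots,b_s,\ e^{\zeta_1},\dots,e^{\zeta_M}$ are algebraically independent over $\mathbb C$.

All $b_q$ and all entries of $\zeta$ vanish at $w=0$, and the Jacobian of $\zeta$ has rank $d+1$. For the empty list, property 2 therefore follows from Ax's theorem.

Property 2 gives an identity principle: *a log-algebraic function that vanishes at all points $\zeta(w,\nu)$ is zero.* Otherwise $P-1$ is nonzero and satisfies a polynomial equation whose constant coefficient is a nonzero polynomial. That polynomial would vanish at all points $e^{\zeta(w,\nu)}$.

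Next, any flat $B$ outside the rational span of the $B_q$ can be added to the list. Put $b=B(\zeta(w,\nu))$. Suppose $b$ were a rational combination of the $b_q$ and the entries of $\zeta$. By the identity principle, $B$ would be a rational combination of the $B_q$ plus a linear form, and flatness would force that form to be zero. This contradicts the choice of $B$.

So Ax's theorem applies to $(\zeta,b_1,\dots,b_s,b)$ and gives transcendence degree at least $M+s+d+2$. Since $e^b$ and the $e^{b_q}$ are algebraic over $\mathbb C(e^\zeta)$, the function $b$ is transcendental over the functions in property 2. Hence $\nu b,\dots,\nu^kb$ can be adjoined without losing linear independence. A second application of Ax's theorem gives property 2 for the longer list.

*Filling out $W_j$.* We show by downward induction on $j$ that, after extending the list,
$$\eta_j(w,\nu)=Y_j(\zeta(w,\nu))$$
for a log-algebraic map $Y_j:\mathbb R^M\to W_j$ with $Y_j(0)=0$ and surjective derivative at $0$. In particular, the image of $Y_j$ contains a neighborhood of $0$ in $W_j$.

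Let $l>j$. The derivative of $g^l$ at $0$ deletes the monomials that contain an atom of level $l$, so it maps $V_l$ into $V_l$. Thus the coordinates of $g^l_j\circ Y_l$ are flat. Extend the list until, for all $l>j$,
$$g^l_j\circ Y_l=\sum_qB_q\,\gamma_{lq}$$
with rational vectors $\gamma_{lq}$. By property 2, the $B_q$ are linearly independent over $\mathbb R$. So for fixed $l$ the $\gamma_{lq}$ have the same span as the image of $g^l_j\circ Y_l$. By analyticity and the induction hypothesis, this is the span of $g^l_j(W_l)$.

Now (3) reads
$$\eta_j(w,\nu)=\sum_iw_if^i_j(\nu)+\sum_qb_q\sum_{l>j}\binom{\nu-j}{l-j}\gamma_{lq}.$$
Expand in powers of $\nu$. Replace each $\nu^cw_i$, and each $\nu^cb_q$ with $c\ge1$, by its coordinate, and replace the remaining $b_q$ by $B_q$. This defines $Y_j$.

The image of its derivative at $0$ contains all coefficients of the $f^i_j$ and all nonconstant coefficients of the inner sums. The binomials have distinct positive degrees $l-j$, so the latter coefficients span all the $\gamma_{lq}$. The derivative is therefore onto $W_j$, which completes the induction.

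By (5) and the identity principle, $g^j_j\circ Y_j=0$. So $g^j_j$ vanishes near $0$ in $W_j$, and by analyticity on all of $W_j$. ∎

## 5 The Limits of Repair

Structural projectivity only requires passing to smaller domains. We first show that it also allows passing to larger ones, with a bounded number of variables.

**Proposition 3.** *If $\Phi$ is repairable, there are $K$ and $n_0$ such that every $Q_w^{(n)}$ with $n\ge n_0$ belongs to a projective sequence of positive distributions whose logarithms all have width $K$.*

*Proof.* Let $L_n$ be the span of $1$, the $N_i$ and the $T_i$, as functions on $\Omega^{(n)}$. Structural projectivity says that
$$\log E\big[e^{H}\mid\omega{\downarrow}[m]\big]\in L_m\qquad(H\in L_n,\ m<n).\tag{6}$$
Let $U$ be the space of potentials $f$, of any width, with $f^{(n)}\in L_n$ for all $n$. Each $U\cap\mathcal A_K$ embeds in $L_K$, so $\dim U\le d+p+1$. Fix $K$ with $U\subseteq\mathcal A_K$.

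Replace $H$ by $tH$ in (6) and differentiate at $t=0$. With (2), this shows that for each $K'$ the spaces $\{f\in\mathcal A_{K'}:f^{(n)}\in L_n\}$ decrease with $n$. They therefore equal $U\cap\mathcal A_{K'}$ for large $n$. Consequently, *if a polynomial sequence $f(n)^{(n)}$ lies in $L_n$ for all $n$, then all coefficients of $f(\nu)$ lie in $U$.* In particular $f^i(n)\in U$.

For $f\in U$, consider $\log E[\exp tf^{(m+1)}\mid\omega{\downarrow}[m]]$. Each Taylor coefficient in $t$ lies in $L_m$. It is a polynomial in the conditional moments of $f^{(m+1)}$, so by (2) and closure under products it is a polynomial sequence in $m$. Hence it lies in $\{u^{(m)}:u\in U\}$. By analyticity the function itself lies in this space, for every real $t$.

For $m\ge K$ we thus obtain a map $R_m:U\to U$ defined by
$$(R_mf)^{(m)}=f^{(m)}+\log E\big[\exp(f^{(m+1)}-f^{(m)})\mid\omega{\downarrow}[m]\big].$$
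It satisfies $Q_f^{(m+1)}{\downarrow}[m]=Q^{(m)}_{R_mf}$. By Lemma 1, every $u\in U$ has
$$\|u^{(m+1)}-u^{(m)}\|\le\sum_{j\ge1}m^{j-1}\|u_j\|\le\frac{\|u^{(m)}\|}{cm}.$$
The operation $\log E[\exp(\cdot)\mid\omega{\downarrow}[m]]$ is 1-Lipschitz in the maximum norm. So for $m>1/c$, the map $R_m$ is the identity plus a contraction in the norm $\|u^{(m)}\|$. By Banach's fixed point theorem it is a bijection.

Start from $\sum_iw_if^i(n)$ with $n$ large, and apply $R_n^{-1},R_{n+1}^{-1},\dots$ in turn. This gives the distributions of sizes above $n$. Those of smaller size are marginals, and they also come from $U$ by the preceding argument. ∎

The next proposition identifies such sequences. It assumes no bound on how their potentials vary with $n$. Steps 3 and 4 adapt the mean-field view of exponential random graphs (Chatterjee and Diaconis 2013; Eldan and Gross 2018).

**Proposition 4.** *Let $\{Q^{(n)}\}$ be projective and positive, and let every $\log Q^{(n)}$ have width $K$. Then every $Q^{(n)}$ is a block model.*

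*Proof.* Assume $K\ge\max(r,2)$. We prove the statement for worlds restricted to atoms of level at most $\ell$, by induction on $\ell\le r$. The case $\ell=0$ is trivial.

Write a world as $(x,y)$, where $x=(x_A)_{|A|=\ell}$ lists the blocks of level $\ell$ and $y$ lists the lower ones. Put $\Sigma=\Sigma_\ell$ and $N=\binom n\ell$, and let $\operatorname{avg}_A$ average over $\ell$-sets. For an invariant function $h$ on worlds of size $K$, let $\bar h(\omega)$ be the average of $h(\omega{\downarrow}C)$ over $K$-sets $C$. By (1) and Lemma 1, there is $c>0$ with $\|\bar h\|\ge c\|h\|$ at every size $n\ge K$. By (1) we can also write
$$\log Q^{(n)}=N\,\bar h_n$$
for invariant functions $h_n$ on worlds of size $K$.

We use the Aldous–Hoover representation (Kallenberg 2005, Theorem 7.22). It realizes a projective sequence from independent uniform variables $\xi_B$, indexed by the finite sets $B\subset\mathbb N$. The block of $A$ is a measurable function of $(\xi_B)_{B\subseteq A}$, and the function depends only on $|A|$.

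A *configuration* $\xi=(\xi_B)_{B\subseteq[m],\,|B|<\ell}$ thus determines $y=y(\xi)$. Given $\xi$, the $x_A$ are independent, with distributions $p_A$ determined by $(\xi_B)_{B\subsetneq A}$. Call $\xi$ *regular* if it lies in the open unit cube and the arguments of each of these finitely many functions form a Lebesgue point of that function. Almost every configuration is regular, and restrictions of regular configurations are regular. Since $Q^{(m)}$ is an integral over configurations, every $(x,y)$ has a regular $\xi$ with
$$y(\xi)=y,\qquad\prod_Ap_A(x_A)\ge Q^{(m)}(x,y)>0.\tag{7}$$

*Step 1: blowing up a configuration.* There are numbers $\rho_m\to0$ with the following property. Let $\xi$ be regular of size $m\ge K$, and let $p_A(x_A)>0$ for all $A$. Then for all large $n$ there is a world $\omega'$ of size $n$ with
$$\begin{aligned}|\bar h(\omega')-\bar h(x,y(\xi))|&\le\rho_m\|h\|\quad\text{for all }h,\\ \bar h_n(\omega')&\ge\operatorname{avg}_A\log p_A(x_A)-\rho_m.\end{aligned}\tag{8}$$

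To see this, let $\pi:[n]\to[m]$ be monotone with nearly equal fibers. Call a set *transversal* if $\pi$ is injective on it. Draw a configuration $\xi'$ of size $n$, and condition on $|\xi'_B-\xi_{\pi B}|<\delta$ for all transversal $B$ with $|B|<\ell$. For fixed small $\delta$ this event has probability $e^{-o(N)}$.

A transversal set $B$ is *bad* in either of two cases:

- $|B|<\ell$ and its block differs from that of $\pi B$;
- $|B|=\ell$ and $p'_B(x_{\pi B})<(1-1/m)\,p_{\pi B}(x_{\pi B})$, where $p'$ is computed from $\xi'$.

By regularity, we can choose $\delta$, independently of $n$, so that each set is bad with conditional probability at most $1/m$. By Markov's inequality, with conditional probability at least $1/2$, only a fraction $O(1/m)$ of the $K$-sets are non-transversal or contain a bad set. Then only a fraction $O(1/m)$ of the $\ell$-sets are non-transversal or bad.

For such a $\xi'$, form a world with lower part $y(\xi')$. Give these exceptional $\ell$-sets their most probable block, and give every other $\ell$-set $A$ the block $x_{\pi A}$. This world satisfies the first line of (8) with error $O(1/m)\|h\|$. For large $n$, its probability given $\xi'$ is at least
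$$\exp N\big(\operatorname{avg}_A\log p_A(x_A)-O(1/m)\big).$$
At most $\exp(N\cdot O(\log m/m))$ worlds arise in this way, since each is specified by its lower part, its exceptional sets and their blocks. One of them therefore satisfies (8) with $\rho_m=O(\log m/m)$.

*Step 2: the $h_n$ are bounded.* Fix $m$ with $\rho_m<c$. Apply (7) and (8) to each of the finitely many worlds of size $m$. Each resulting value $\bar h_n(\omega')$ lies between $0$ and a negative constant independent of $n$. Thus $c\|h_n\|\le O(1)+\rho_m\|h_n\|$, and the $h_n$ are bounded.

From now on $n$ runs through a subsequence along which $h_n\to h$. All $o(1)$ terms are uniform in $x$, $y$ and regular $\xi$ of size $n$.

*Step 3: supporting planes.* Fix $y$ and put $F(x)=\bar h(x,y)$. Let the larger size in (8) tend to infinity along the subsequence. For every regular $\xi$ with $y(\xi)=y$ and every $x$, this gives
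$$F(x)\ge\operatorname{avg}_A\log p_A(x_A)-o(1).$$
Changing one $x_A$ changes $F$ by at most $L/N$, where $L=2\binom K\ell\|h\|$. Put
$$\delta_0=e^{-L}/|\Sigma|,\qquad\lambda_A(a)=\log\max(p_A(a),\delta_0),\qquad\Lambda(x)=\operatorname{avg}_A\lambda_A(x_A).$$
Apply the last inequality after replacing each $x_A$ with $p_A(x_A)<\delta_0$ by a most probable block. We obtain
$$F\ge\Lambda-o(1).\tag{9}$$
By (7), every $x$ has a regular $\xi$ for which also $F(x)\le\Lambda(x)+o(1)$.

Extend $F$ and $\Lambda$ by expectation to the set $\Delta$ of product distributions $u=(u_A)$. Inequality (9) persists. Use the inner product $\langle v,v'\rangle=\operatorname{avg}_Av_A\cdot v'_A$, with norm $\|\cdot\|_2$. Let $G(u)$ be the gradient of $F$ and $\lambda^\circ$ that of $\Lambda$, both centered so that their entries sum to zero for each $A$.

The vector $G(u)_A$ is an average, over the $K$-sets $C\supseteq A$, of polynomials in $(u_B)_{B\subseteq C}$ taken from a fixed finite list. Hence on $\Delta$ the map $G$ has bounded entries and is Lipschitz in $\|\cdot\|_2$, uniformly in $n$ and $y$. If the entries of $u\in\Delta$ are bounded below by a positive constant, then
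$$(F-\Lambda)(u)\le o(1)\quad\Longrightarrow\quad\|G(u)-\lambda^\circ\|_2=o(1).\tag{10}$$
Indeed, put $v=G(u)-\lambda^\circ$. For a small constant $\tau$, moving from $u$ to $u-\tau v$ stays in $\Delta$ and lowers $F-\Lambda$ by at least $\tau\|v\|_2^2/2$. By (9) this decrease is $o(1)$.

Let $z_A=\sum_ae^{\lambda_A(a)}\in[1,2]$ and $s_A=e^{\lambda_A}/z_A$, so that $s=\operatorname{softmax}\lambda^\circ$. Write $\operatorname{Ent}(s)$ for the average entropy of the $s_A$. Since $\sum_xe^{NF(x)}\le e^{o(N)}$, Jensen's inequality gives $F(s)+\operatorname{Ent}(s)\le o(1)$. On the other hand,
$$\Lambda(s)+\operatorname{Ent}(s)=\operatorname{avg}_A\log z_A\ge0.$$
So $(F-\Lambda)(s)\le o(1)$, and (9) gives $\operatorname{avg}_A\log z_A=o(1)$. The entries of $s$ are at least $\delta_0/2$, and $\sum_a|s_A(a)-p_A(a)|\le2(z_A-1)$. With (10),
$$\|G(s)-\lambda^\circ\|_2=o(1),\qquad\|s-p\|_2=o(1).\tag{11}$$

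*Step 4: an identity for the gradient.* For every $u\in\Delta$ there is an assignment $x$, viewed as a point of $\Delta$, with
$$\sup_{u'\in\Delta}|\langle G(u'),x-u\rangle|=o(1).\tag{12}$$
To see this, write $A=\{i_1<\dots<i_\ell\}$. In the average defining $G(u')_A$, fix the other $K-\ell$ elements and expand $h$ in indicator functions. Every set of size at most $\ell$, other than $A$, omits some $i_t$. So, up to $O(1/n)$, the supremum is at most a constant times
$$\max_{a,\varphi}\Big|\operatorname{avg}_A\big(\mathbb 1[x_A=a]-u_A(a)\big)\prod_{t=1}^\ell\varphi_t\Big| ,$$
where $\varphi_t$ ranges over the $[0,1]$-valued functions of the indices other than $i_t$. The maximum is attained at $0/1$-valued functions, for which there are at most $2^{\ell n^{\ell-1}}$ choices. For $x$ drawn from $u$, Hoeffding's inequality and a union bound make it $O(n^{-1/2})$ with positive probability. This proves (12).

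Now let the entries of $u$ be bounded below by a positive constant. Choose $x$ by (12), and then $\xi$ with $F(x)\le\Lambda(x)+o(1)$. Integrating (12) along the segment from $u$ to $x$ gives $F(x)=F(u)+o(1)$. By (11) and (12), $\Lambda(x)=\Lambda(u)+o(1)$. So (10) applies to $u$. Combining it with (11) and the Lipschitz property gives
$$\big\|G(\operatorname{softmax}G(u))-G(u)\big\|_2=o(1).\tag{13}$$

*Step 5: the gradient is constant.* Let $u^0$ be uniform. Take any sequences of $y$, of points $u\in\Delta$, and of vectors $v$ with entries in $[-1,1]$. Put $u^t=u^0+t(u-u^0)$ and
$$\alpha_n(t)=\langle G(u^t),v\rangle,\qquad\beta_n(t)=\langle G(\operatorname{softmax}G(u^t)),v\rangle .$$
The $\alpha_n$ are polynomials with bounded degrees and coefficients. Let $\alpha$ be a subsequential limit. By (13), $\beta_n\to\alpha$ on $[0,1/2]$ along that subsequence.

Each real interval $[-R,R]$ has a complex neighborhood, independent of $n$, in which all entries of $G(u^t)$ have imaginary part at most $1$ in absolute value. There the softmax entries are bounded by $1/\cos1$, so the $\beta_n$ are holomorphic and uniformly bounded. By Vitali's theorem, $\beta_n\to\alpha$ on all of $\mathbb R$.

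For real $t$ the softmax lies in $\Delta$, so $\beta_n(t)$ is bounded independently of $n$ and $t$. The polynomial $\alpha$ is therefore constant. As the sequences were arbitrary and $G$ is bounded, $\|G(u)-G(u^0)\|_2=o(1)$ uniformly on $\Delta$. Put $\Gamma_A(y)=\operatorname{softmax}G(u^0)_A$. By (11), every regular $\xi$ of size $n$ satisfies
$$\operatorname{avg}_A|p_A-\Gamma_A(y(\xi))|=o(1).\tag{14}$$

*Step 6: only $y{\downarrow}A$ matters.* The vector $G(u^0)_A$ is the average of a bounded function of $y$ on $A\cup D$, over the $(K-\ell)$-sets $D$ disjoint from $A$. Let $\kappa(\cdot\mid y{\downarrow}A)$ be the softmax of the value of this function when all atoms of $y$ that meet $D$ are false. Since $h$ is invariant, $\kappa$ is a well-defined kernel.

Fix $\varepsilon>0$, any $y$ of size $n$, and $I\subseteq[n]$ of size $\lfloor\varepsilon n\rfloor$. Extend $y$ to $y'$ by a set $J$ of $n-|I|$ new elements, making all atoms that meet $J$ false. By (7), $y'$ comes from a regular configuration. Apply (14) to its restrictions to $[n]$ and to $I\cup J$.

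The two restrictions have the same $p_A$ for $A\subseteq I$, and the fraction of such sets is bounded below for fixed $\varepsilon$. In $I\cup J$, all but a fraction $O(\varepsilon)$ of the sets $D$ lie in $J$. Hence
$$\operatorname{avg}_{A\subseteq I}|\Gamma_A(y)-\kappa(\cdot\mid y{\downarrow}A)|\le O(\varepsilon)+o(1).$$
Average over $I$, use (14) once more, and integrate over $\xi$. The expectation of $|p_A-\kappa(\cdot\mid y{\downarrow}A)|$ is then at most $O(\varepsilon)+o(1)$. It depends on neither $n$ nor $\varepsilon$, so it is zero. Thus for all $n$,
$$Q^{(n)}(x,y)=Q^{(n)}(y)\prod_A\kappa(x_A\mid y{\downarrow}A).$$
Setting all atoms of $x$ to false shows that $\log Q^{(n)}(y)$ has width $K$. The induction hypothesis applies to the distributions $Q^{(n)}(y)$ and completes the proof. ∎

*Proof of Theorem 1.* Under (a), Propositions 3 and 4 give the hypothesis of Proposition 2. Condition (c) gives it directly. In either case $\Phi$ passes the test. By Proposition 1 the test is decidable and implies (b) and (c). Finally, (b) implies (a). ∎

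## 6 Repairable Fragments of Markov Logic

For a large class of MLNs, repairability can be read off one small graph.

**Definition 4.** An *inversion* is a path in the ground network over $\{0,1,2\}$ whose first atom mentions $0$ but not $1$, whose last atom mentions $1$ but not $0$, and whose inner atoms, if any, mention both.

The name and the pattern are adapted from the inversions of Dalvi and Suciu (2007), which govern the complexity of conjunctive queries on probabilistic databases.

**Theorem 2.** *Every MLN without an inversion is repairable. An MLN whose formulas are conjunctions of atoms is repairable if and only if it has no inversion.*

*Proof.* Suppose there is no inversion. Then no ground network has such a path for any pair $i\ne i'$. Otherwise we could map $i$ to $0$, $i'$ to $1$ and every other element to $2$.

We claim that a path which starts at an atom with support $A$, and uses only atoms of level at least $|A|$, visits only supports containing $A$. If not, take the first atom that misses some $i\in A$. By its level, it mentions some $i'\notin A$. The part of the path that leads to it from the last earlier atom omitting $i'$ is a forbidden path for $i,i'$.

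Now condition $Q_w^{(n)}$ on the atoms of level below $j$. The components of the remaining network are independent, and each depends only on its neighbors. Consider a component that contains an atom with support $A$, where $|A|=j$. By the claim, all its atoms of level $j$ have support $A$. By the claim applied to a neighbor, that neighbor's support lies inside $A$. So the blocks of level $j$ are conditionally independent, and the block of $A$ depends only on lower atoms over $A$. By exchangeability, $Q_w^{(n)}$ is a block model, and Theorem 1 applies.

Conversely, let the formulas be conjunctions of atoms, and let $\alpha_0,\dots,\alpha_q$ be an inversion. Take $n=3$ and positive weights, and condition on all atoms over $\{2\}$ being true. In a block model, this makes $\omega{\downarrow}\{0,2\}$ and $\omega{\downarrow}\{1,2\}$ independent. We show that $\alpha_0$ and $\alpha_q$ are correlated, using the duplication method of Ginibre (1970).

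In $0/1$ variables, the conditional distribution is $e^{H(x)}/Z$, where $H$ has nonnegative coefficients. Any two consecutive atoms of the path occur together in a monomial with positive coefficient. For two assignments $x,x'$ put $s=(x+x')/2$ and $t=(x-x')/2$. Then
$$Z^2\operatorname{Cov}(\alpha_0,\alpha_q)=2\sum_{x,x'}t_{\alpha_0}t_{\alpha_q}\exp\big(H(s+t)+H(s-t)\big).$$
The exponent is a polynomial in $s,t$ with nonnegative coefficients. Expand the exponential. A monomial sums to zero if some $t$-variable has odd degree in it, and to a positive number otherwise. For each edge of the path, the exponent contains $t_{\alpha_{i-1}}t_{\alpha_i}$ times a monomial in $s$. The product of these terms with $t_{\alpha_0}t_{\alpha_q}$ has only even $t$-degrees. So the covariance is positive, and condition (c) of Theorem 1 fails. ∎

**Example 2.** The formula $a(X)\wedge\mathit{edge}(X,Y)\wedge t(X,Y,Z)$ has no inversion and is repairable. The two-star $\mathit{edge}(X,Y)\wedge\mathit{edge}(X,Z)$ has the inversion $\mathit{edge}(2,0),\mathit{edge}(2,1)$ and is not.

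The sender effect $a(X)\wedge\mathit{edge}(X,Y)$ and the reciprocity formula $\mathit{edge}(X,Y)\wedge\mathit{edge}(Y,X)$ are each repairable. Together they create the inversion
$$a(0),\ \mathit{edge}(0,1),\ \mathit{edge}(1,0),\ a(1).$$
So no MLN over this signature that contains both is structurally projective.

### Discussion

The projective fragment of Jaeger and Schulte (2018) requires all atoms of a formula to have the same variables. Adjacent atoms then have equal supports, so there is no inversion. The inversion-free fragment is larger, since it lets attributes influence links.

For formulas with negation, the test of Section 4 is needed. With two variables it asks that summing out the block of a pair give a matrix of rank one, indexed by the blocks of the two elements. For
$$\mathit{friends}(X,Y)\wedge\mathit{smokes}(X)\to\mathit{smokes}(Y)$$
the entries are $4e^{2w}$ when the two people agree on smoking, and $2e^w(1+e^w)$ otherwise. The rank is two for $w\neq0$, so this MLN is not repairable. For
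$$X\ne Y\wedge\big(\mathit{edge}(X,Y)\leftrightarrow (a(X)\wedge a(Y))\big)$$
all entries equal $(1+e^w)^2$. This MLN is repairable although it has an inversion, so the restriction in the second half of Theorem 2 cannot simply be dropped.

## 7 Repair, Inference, and Learning

Equations (3) and (4) convert the weights of a repaired MLN from size $n$ to any size $m$, larger or smaller. The conversion is exact, and it takes a number of arithmetic operations, exponentials and logarithms that does not depend on $n$. A query about $m$ entities can therefore be answered in a ground network over those entities alone.

For learning, index the repaired family by $(\eta_1,\dots,\eta_r)\in W_1\times\dots\times W_r$ in place of the weights. By Lemma 2 it is then projective, so the likelihood of a sub-network does not involve the population size. The log-likelihood is
$$\sum_{l=1}^r\ \sum_{|A|=l}\log\kappa_l(\omega{\downarrow}A),$$
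and the $l$-th term depends only on $\eta_l$. This is linear and separable in the sense of Jaeger and Schulte (2018), so their consistency result applies. For a uniformly sampled induced sub-network of size $m\ge r$, the expected log-likelihood has the same maximizers as the log-likelihood of the whole network.

## 8 Conclusion

A quantifier-free MLN admits exact weight rescaling, after finitely many statistics are added, precisely when all its distributions are block models. The condition is decidable, and for conjunctions of atoms it amounts to the absence of an inversion. When it fails, no finite set of additional statistics over the same signature helps.

Several questions remain. (1) Can new, unobserved relations repair an MLN that fails the test? (2) What is the complexity of deciding repairability? (3) What happens when the original MLN has quantifiers or hard constraints? (4) Which relational Bayesian networks and ProbLog programs can be repaired by adding finitely many parameters?
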